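# Every Admissible Noise Rounds to Dropout Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Blanchet, Kang, Montiel Olea, Nguyen and Zhang that dropout training in Generalized Linear Models is distributionally robust optimal. Take any noise that the adversary may use, and round each entry, randomly and without bias, to an endpoint of its range. The result is always dropout noise, and one application of Jensen's inequality shows that the expected loss has not decreased. The minimax solution, the Nash equilibrium and the least favorable distribution follow at once. The proof needs no preparatory lemma, no case distinction and no induction on the number of covariates.

*Keywords:* Dropout, Generalized Linear Models, Distributionally Robust Optimization, Randomized Rounding, Edmundson–Madansky Inequality.

## 1 Introduction

*Dropout training* fits a statistical model to covariates whose entries have been erased at random (Srivastava et al., 2014). It is often studied as a form of regularization; see Wager et al. (2013) and Helmbold and Long (2015). Blanchet et al. (2023) justified it through a Distributionally Robust Optimization (DRO) problem. In their game, a statistician picks the parameters of a Generalized Linear Model, and nature multiplies the covariates by independent, bounded, nonnegative errors of mean one. Their main theorem says that dropout training is minimax and that dropout noise is least favorable.

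Our goal is to prove this theorem (Theorem 1) in full generality and as simply as possible. The proof rests on one observation: *randomized rounding sends all of nature's strategies to the same distribution, and that distribution is dropout noise.* Unbiased rounding cannot lower the expectation of a convex loss, so dropout noise is a dominant strategy for nature.

The inequality behind the theorem is the classical bound of Edmundson (1957) and Madansky (1959), which Frauendorfer (1988) extended to dependent variables. Blanchet et al. (2023) obtain it by solving a univariate extremal problem and then replacing the coordinates one at a time. Theirs is the only published proof of the theorem that we know. The shortest self-contained proof of the inequality that we know in print is that of Maurer (2004, Lemma 3), which expands each point of a cube over its $2^d$ vertices; see also Seldin et al. (2012, Lemma 1) and Pelekis and Ramon (2015, Lemma 2.1). This is the work closest to ours. Our argument is a probabilistic form of it in which the expansion never has to be written down, verified or integrated.

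We claim no priority for the tools, or for the inequality. Randomized rounding is familiar from Raghavan and Thompson (1987), and Impagliazzo and Kabanets (2010) use it to pass from bounded to Bernoulli variables in concentration bounds. Comparing convex expectations through a mean-preserving coupling is the easy direction of the theorem of Strassen (1965); see Bérard and Juillet (2019) and Khribch and Chérief-Abdellatif (2026, Proposition 6) for recent uses. That these tools yield the Edmundson–Madansky bound may well be folklore. Our contribution is to show that one explicit coupling solves the whole dropout game, without appeal to any of these results.

Section 2 introduces the loss and dropout noise, and Section 3 defines the game. Section 4 states the theorem and compares its proof with the earlier arguments. Section 5 records two by-products. The proofs are in the Appendix.

## 2 Generalized Linear Models and Dropout Noise

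### 2.1 The Loss Function

Let $x\in\mathbb R^d$ be a covariate vector, $y$ a scalar response, and $\theta=(\beta,\phi)$ a parameter in an arbitrary set $\Theta$. The negative log-likelihood of a Generalized Linear Model is

$$
\ell(x,y,\theta)\equiv-\ln h(y,\phi)+\frac{\Psi(\beta^\top x)-y\,\beta^\top x}{a(\phi)}. \tag{1}
$$

Here $h$ and $a$ are positive, and the log-partition function $\Psi:\mathbb R\to\mathbb R$ is convex. Linear, logistic and Poisson regression correspond to $\Psi(t)=t^2/2$, $\ln(1+e^t)$ and $e^t$.

Write $\odot$ for the entrywise product. The only property of (1) that we need is that

$$
z\mapsto \ell(x\odot z,y,\theta)\quad\text{is convex on }\mathbb R^d\text{ for every }(x,y,\theta). \tag{2}
$$

Indeed, this map is an affine function plus a positive multiple of $\Psi$ composed with a linear function.

### 2.2 Dropout Noise

Fix $\delta\in[0,1)$ and put $b\equiv(1-\delta)^{-1}$. Exactly one distribution on $\{0,b\}$ has mean one, namely the one with mass $\delta$ at $0$ and mass $1-\delta$ at $b$. *Dropout noise* is a vector of $d$ independent entries with this distribution. We write $\mathbb Q_j^\star$ for the law of its $j$-th entry.

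## 3 Problem Setup

We use the game of Blanchet et al. (2023). Section numbers attached to that paper refer to its arXiv version.

**Actions and Payoff.** Let $\mathbb Q_0$ be a reference distribution for $(X,Y)$, which need not come from the model. Let $\mathcal Q(\delta)$ be the set of distributions on $[0,b]$ with mean one. The statistician picks $\theta\in\Theta$. Nature picks a distribution for $(X,Y,\xi)$ from

$$
\mathcal U\equiv\{\mathbb Q_0\otimes\mathbb Q_1\otimes\dots\otimes\mathbb Q_d:\ \mathbb Q_1,\dots,\mathbb Q_d\in\mathcal Q(\delta)\}.
$$

The statistician then pays nature the expected loss

$$
R(\theta,\mathbb Q)\equiv\mathbb E_{\mathbb Q}[\ell(X\odot\xi,Y,\theta)].
$$

One of nature's actions is $\mathbb Q^\star\equiv\mathbb Q_0\otimes\mathbb Q_1^\star\otimes\dots\otimes\mathbb Q_d^\star$. *Dropout training* is the problem

$$
\inf_{\theta\in\Theta}R(\theta,\mathbb Q^\star). \tag{3}
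$$

Its usual sample version arises when $\mathbb Q_0$ is the empirical distribution of the data.

**Assumption 1.** *$R(\theta,\mathbb Q)<\infty$ for all $\theta\in\Theta$ and $\mathbb Q\in\mathcal U$.*

This is the assumption of the original theorem, imposed only at the given $\delta$. We read it in its weakest sense, that the positive part of the loss is integrable. This suffices to compute $R(\theta,\mathbb Q)\in[-\infty,\infty)$ as an iterated integral.

**Strategies and Solution.** The *minimax* problem is

$$
\inf_{\theta\in\Theta}\ \sup_{\mathbb Q\in\mathcal U}R(\theta,\mathbb Q). \tag{4}
$$

A distribution is *least favorable* if it attains the supremum in the *maximin* problem $\sup_{\mathbb Q\in\mathcal U}\inf_{\theta\in\Theta}R(\theta,\mathbb Q)$. A pair of actions is a *Nash equilibrium* if each is a best response to the other.

## 4 Dropout Noise is Nature's Dominant Strategy

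### 4.1 The Theorem

**Theorem 1** (Blanchet et al., 2023, Section 4.3). *Let $\delta\in[0,1)$, and let $\mathbb Q_0$ satisfy Assumption 1.*

*i) For every $\theta\in\Theta$ we have $\sup_{\mathbb Q\in\mathcal U}R(\theta,\mathbb Q)=R(\theta,\mathbb Q^\star)$. Hence the minimax problem (4) and dropout training (3) have the same value and the same solutions.*

*ii) If $\theta^\star$ solves (3), then $(\theta^\star,\mathbb Q^\star)$ is a Nash equilibrium.*

*iii) The distribution $\mathbb Q^\star$ is least favorable, and the maximin and minimax values are equal.*

**Proof.** See Appendix A.1. ∎

The idea is the following. Once nature has drawn $\xi_j\in[0,b]$, move it up to $b$ with probability $\xi_j/b$, and down to $0$ otherwise. On average the move leaves $\xi_j$ where it was, and this fact is used twice. First, the rounded entry still has mean one. Since it takes only the values $0$ and $b$, it is dropout noise, whichever distribution nature started from. Second, a move that is zero on average cannot lower the expectation of a convex function.

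The original authors note that the dropout probability may vary across coordinates. Our proof covers this case by writing $b_j=(1-\delta_j)^{-1}$ for $b$ in coordinate $j$.

### 4.2 Comparison with Earlier Arguments

**Replacing coordinates.** The original proof (Blanchet et al., 2023, Section 4.3 and Appendix A.2) has four stages:

1. A lemma maximizes the expectation of a univariate convex function, using the chord inequality and treating the boundary cases separately.
2. A proposition isolates one coordinate by Fubini's theorem, applies the lemma, and repeats this for all $d$ coordinates.
3. The expected loss is decomposed so that the proposition applies.
4. The least favorable distribution is identified from the max–min inequality and a minimizer of (3).

The coupling replaces the first three stages by one application of Jensen's inequality to the loss itself. No univariate problem is solved, and no distribution intermediate between $\mathbb Q$ and $\mathbb Q^\star$ appears. The fourth stage reduces to taking an infimum on both sides of an inequality, whether or not (3) has a minimizer.

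**Expanding over vertices.** The argument of Maurer (2004), rescaled to our setting, assigns to each $z\in[0,b]^d$ the weights

$$
w_v(z)=\prod_{j:\,v_j=b}\frac{z_j}{b}\ \prod_{j:\,v_j=0}\Big(1-\frac{z_j}{b}\Big),\qquad v\in\{0,b\}^d .
$$

One shows by induction on $d$ that $\sum_v w_v(z)=1$ and $\sum_v w_v(z)\,v=z$; Pelekis and Ramon (2015, Lemma 2.1) write out inductions of this kind. One then applies convexity, computes the expectation of each weight, and recognizes a product of Bernoulli probabilities.

The weight $w_v(z)$ is the probability that $z$ is rounded to $v$, so the convexity step is the same as ours. The saving is in the other steps. The two summation identities and the computation of the expected weights are all replaced by the fact that $b\,\mathbb P(U\le t)=t$ when $U$ is uniform on $[0,b]$ and $t\in[0,b]$.

## 5 Extensions

The coupling gives two further facts. Neither is needed for Theorem 1.

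### 5.1 An Adaptive Nature

Suppose that nature sees the data and then corrupts the covariates in turn. Let $\mathcal U^+\supseteq\mathcal U$ consist of all distributions of $(X,Y,\xi)$ under which $(X,Y)\sim\mathbb Q_0$, $\xi\in[0,b]^d$, and

$$
\mathbb E[\xi_j\mid X,Y,\xi_1,\dots,\xi_{j-1}]=1,\qquad j=1,\dots,d. \tag{5}
$$

**Proposition 2.** *Under Assumption 1, the conclusions of Theorem 1 remain true when nature chooses from $\mathcal U^+$.*

**Proof.** See Appendix A.2. ∎

Thus nature gains nothing from adapting its noise in this way. Conditionally on $(X,Y)$, the underlying inequality is Lemma 1 of Seldin et al. (2012).

### 5.2 Nature's Best Responses

**Proposition 3.** *Let Assumption 1 hold, let $\Psi$ be strictly convex, and let $R(\theta,\mathbb Q^\star)$ be finite. Then $\mathbb Q\in\mathcal U$ is a best response to $\theta=(\beta,\phi)$ if and only if $\mathbb Q_j=\mathbb Q_j^\star$ for every $j$ with $\mathbb Q_0(\beta_jX_j\neq0)>0$.*

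**Proof.** See Appendix A.3. ∎

In words, nature must apply dropout noise to every covariate that the statistician uses.

## 6 Concluding Remarks

Dropout training is distributionally robust optimal because every admissible noise is a conditional expectation of dropout noise. The coupling that shows this does not involve the loss, the parameter or the data, which explains why nature has a dominant strategy. It also shows that Theorem 1 holds for any measurable real-valued loss satisfying (2) and Assumption 1. This includes noise on the last hidden layer of a neural network whose output layer is a Generalized Linear Model. The argument says nothing about noise on earlier layers, where (2) can fail.

## Appendix A

### A.1 Proof of Theorem 1

**Proof.** Fix $\theta\in\Theta$ and $\mathbb Q\in\mathcal U$. Draw $\xi\sim\mathbb Q_1\otimes\dots\otimes\mathbb Q_d$ and, independently of it, i.i.d. variables $U_1,\dots,U_d$ uniform on $[0,b]$. Set

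$$
\xi_j^\star\equiv b\,\mathbf 1\{U_j\le\xi_j\},\qquad\text{so that}\qquad \mathbb E[\xi^\star\mid\xi]=\xi. \tag{6}
$$

The entries $\xi^\star_j$ are independent, because the pairs $(\xi_j,U_j)$ are. They lie in $\{0,b\}$ and have mean one. Hence $\xi^\star$ is dropout noise.

For fixed $(x,y)$, the function $g(z)\equiv\ell(x\odot z,y,\theta)$ is convex on $\mathbb R^d$, and so is bounded on $[0,b]^d$. By Jensen's inequality,

$$
\mathbb E[g(\xi)]=\mathbb E\big[g(\mathbb E[\xi^\star\mid\xi])\big]\le\mathbb E[g(\xi^\star)]. \tag{7}
$$

Integrating over $(x,y)\sim\mathbb Q_0$, as Assumption 1 allows, gives

$$
R(\theta,\mathbb Q)\le R(\theta,\mathbb Q^\star)\qquad\text{for all }\theta\in\Theta,\ \mathbb Q\in\mathcal U. \tag{8}
$$

Since $\mathbb Q^\star\in\mathcal U$, this is i). If $\theta^\star$ solves (3), then $R(\theta^\star,\mathbb Q)\le R(\theta^\star,\mathbb Q^\star)\le R(\theta,\mathbb Q^\star)$ for all $\theta$ and $\mathbb Q$, which is ii). Taking infima over $\theta$ in (8) shows that $\mathbb Q^\star$ solves the maximin problem, with value (3), which is iii). ∎

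### A.2 Proof of Proposition 2

**Proof.** Draw $(X,Y,\xi)\sim\mathbb Q\in\mathcal U^+$, draw the $U_j$ independently of this vector, and define $\xi^\star$ as in (6). Let $\mathcal F_j$ be generated by $(X,Y)$ and the pairs $(\xi_k,U_k)$ with $k<j$. The independence of the uniform variables and (5) give

$$
\mathbb E[\xi_j^\star\mid\mathcal F_j]=\mathbb E[\xi_j\mid\mathcal F_j]=1 .
$$

As $\xi_j^\star\in\{0,b\}$, its conditional law given $\mathcal F_j$ is $\mathbb Q_j^\star$. The variables $X,Y,\xi_1^\star,\dots,\xi_{j-1}^\star$ are $\mathcal F_j$-measurable, so $(X,Y,\xi^\star)\sim\mathbb Q^\star$.

Given $(X,Y,\xi)$, the vector $\xi^\star$ takes finitely many values and has mean $\xi$. Therefore (2) yields

$$
\ell(X\odot\xi,Y,\theta)\le\mathbb E[\ell(X\odot\xi^\star,Y,\theta)\mid X,Y,\xi].
$$

By Assumption 1 the right side has an integrable positive part, and hence so does the left side. Taking expectations gives (8) on $\mathcal U^+$. The three conclusions follow from (8) as in Appendix A.1. ∎

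### A.3 Proof of Proposition 3

**Proof.** Let $J\equiv\{j:\mathbb Q_0(\beta_jX_j\ne0)>0\}$. Almost surely, the loss does not depend on the entries $\xi_j$ with $j\notin J$. So if $\mathbb Q_j=\mathbb Q_j^\star$ for all $j\in J$, then $R(\theta,\mathbb Q)=R(\theta,\mathbb Q^\star)$, and $\mathbb Q$ is a best response by (8).

Conversely, suppose that $\mathbb Q_j\ne\mathbb Q_j^\star$ for some $j\in J$. Then $\mathbb Q_j$ is not concentrated on $\{0,b\}$, so the event $\{0<\xi_j<b\}$ has positive probability. If $\beta_jx_j\neq0$, then on this event the coupling (6) satisfies

$$
\operatorname{Var}\big(\beta^\top(x\odot\xi^\star)\,\big|\,\xi\big)=\sum_{k=1}^d(\beta_kx_k)^2\,\xi_k(b-\xi_k)>0 .
$$

Because $\Psi$ is strictly convex, (7) is strict for all such $(x,y)$, and these form a set of positive $\mathbb Q_0$-measure. Since $R(\theta,\mathbb Q^\star)$ is finite, integration gives $R(\theta,\mathbb Q)<R(\theta,\mathbb Q^\star)$. ∎
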